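\documentclass[11pt, draftcls, onecolumn, letterpaper]{IEEEtran}
\usepackage{cite,url}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\ind{\mathbbm{1}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\bS{\mathbf{S}}
\def\cF{\mathcal{F}}

\title{Backpressure meets Little's Law: A Short Stability Proof for Distributed Network Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Destounis, Paschos and Koutsopoulos proposed a backpressure policy for serving queries whose data must be matched and combined inside a network. Their main theorem states that the policy is strongly stable at every query rate below $\lambda^*/(1+\epsilon_B)$, where $\lambda^*$ is a flow bound and $\epsilon_B$ is a control parameter. We give a short proof of this theorem for connected networks, i.i.d.\ arrivals of finite variance and stationary tie-breaking, provided that no computation node becomes permanently loaded to capacity. The original proof takes this proviso for granted. It holds automatically if a slot can be empty of arrivals, or if there is only one computation node. We show by a two-node example that the theorem is false if the proviso is simply dropped, and our proof yields the exact condition under which it is true. The proof consists of one drift inequality, a hitting-time bound, and a counting lemma that is applied twice. It needs no auxiliary policy, threshold, coupling or stationary distribution.
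\end{abstract}

\begin{IEEEkeywords}
Backpressure routing, in-network computation, Little's law, strong stability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Many data services answer a stream of queries, each of which needs data held at different places in a network. The data must be routed to a node with spare computation capacity and combined there, and the result must be routed to the user. Destounis, Paschos and Koutsopoulos \cite{DPK} designed a policy for this task, called $\pi_3$, which joins backpressure (BP) routing with load balancing and a small stream of dummy packets. Their main result \cite[Theorem~5]{DPK} states that $\pi_3$ keeps all queues strongly stable whenever the query rate is below $\lambda^*/(1+\epsilon_B)$. Here $\lambda^*$ is the value of a multicommodity flow problem and $\epsilon_B$ is the rate of added dummy traffic per query.

The queues that $\pi_3$ observes are handled by a standard drift argument. The difficulty lies in those that it does not observe: raw packets waiting for a partner or for the processor, and results waiting to be released. We ask how directly the stability of the first group can be transferred to the second.

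\subsection{Motivating Example}

Take a processor that completes one query per slot and is assigned one query per slot. A counter that adds the assigned queries and subtracts the capacity stays at zero. Now let the network hold up the raw packets for $j$ slots. The processor falls $j$ queries behind the counter, and it never catches up. If instead some slots bring no query, then each such slot closes the gap by one.

So the gap between the real backlog and the counter obeys two rules. It can rise only to about the number of packets in transit, and above that level it falls whenever the counter has spare capacity. The backlog of unreleased results obeys two rules of the same form. We prove one lemma about processes that follow such rules. The example also warns that a counter which never has spare capacity may hide an unstable queue.

\subsection{Related Work}

The proof in \cite{DPK} introduces an auxiliary policy that computes only above a threshold. It chooses the threshold from the stationary law of the network, bounds multi-slot drifts using convergence to that law, and returns to $\pi_3$ by stochastic dominance. A further multi-slot drift is invoked for the output queues. We know of no other proof for this policy. From \cite{DPK} we keep two observations: dummy packets make the observed queues autonomous, and an unmatched packet has its partner in transit. Our Lemma~\ref{le:drift} is the drift bound behind their Lemma~5, which follows the method of \cite{TE,NMR}; we reprove it. Regulator queues go back to \cite{Humes}, and inflation of traffic by a factor $1+\epsilon$ is also used for the shadow queues of \cite{BSS}.

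Sample-path comparison of physical and virtual queues is used in \cite{SM,ZSLTM}. Li et al.\ \cite{LZL} apply it to computations with matched inputs, and bound waiting packets by tracing their missing partners. These works study other policies and obtain rate stability of the physical queues, which is weaker than strong stability. Positive recurrence of a chain driven by an autonomous component is studied in \cite{FST}, and moment conditions for tandem queues in \cite{Wolfson}.

Our tools are classical. We unroll a reflected recursion as in \cite{Loynes}, and exchange two sums as in Little's law \cite{Little}. We also take the square root of a Lyapunov function, cf.\ \cite{JR}, and turn a drift into a hitting-time bound, cf.\ \cite{MT}. All of these steps are carried out in full, and no result of the cited works is assumed.

\subsection{Our Contribution}

We work with a connected network, i.i.d.\ arrivals of finite variance, stationary tie-breaking, and a query rate below $\lambda^*/(1+\epsilon_B)$.
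\begin{itemize}
\item We show that the computation queues and the output queues satisfy the same one-line recursion, and we settle both with one counting lemma. This proves that $\pi_3$ is stable if no computation node \emph{saturates}, that is, if no load counter permanently loses its spare capacity.
\item We show that \cite[Theorem~5]{DPK} is false as printed, without any such condition. Its proof takes the load of every node to be strictly below capacity, and this can fail.
\item We obtain from the same argument a necessary and sufficient condition for stability. Thus the proof covers every instance of the model in which the statement of \cite{DPK} is true.
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the theorem and derives it from three lemmas. Section~\ref{sec:example} gives the counterexample and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

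\section{Model and Problem Statement}\label{sec:model}

\subsection{Network, Resources and Query Streams}

The network is a finite connected undirected graph $(\mathcal V,\mathcal E)$. Link $\{m,k\}$ carries at most $R_{mk}$ packets per slot, in both directions together. There are two sources $s_1,s_2$, a destination $d$, and a nonempty set $\mathcal N_C$ of computation nodes; one node may have several roles. Node $n\in\mathcal N_C$ performs at most $C_n$ computations per slot. All capacities are positive integers, and $\bar R$ is the sum of the link capacities.

In slot $t=0,1,\dots$ there are $A(t)$ new queries. The $A(t)$ are i.i.d., with mean $\lambda$ and $\EE A(t)^2<\infty$. A query creates one raw packet at each source, and the two packets share a tag. A computation turns two raw packets with the same tag into one processed packet, which must reach $d$.

\subsection{Queueing Model}

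Packets belong to classes $c=(i,n)$ with $n\in\mathcal N_C$. For $i=1,2$ the class consists of raw packets with origin $o(c)=s_i$ and target $n$. For $i=0$ it consists of processed packets with origin $o(c)=n$ and target $d$. At the start of slot $t$ we have the following queue lengths:
\begin{itemize}
\item $Q_k^c(t)$ counts the class-$c$ packets in transit at node $k$. It is zero at the target of $c$, where processed packets leave and raw packets join a computation queue.
\item $X_n^{(i)}(t)$, $i=1,2$, counts the raw packets from $s_i$ in the computation queue of $n$.
\item $Y_n(t)$ counts the results in the output queue of $n$, not yet released to the network.
\end{itemize}
In slot $t$, class $c$ is offered $U^c_{mk}(t)$ transmissions from $m$ to $k$, and $a^c(t)$ new packets of that class appear at its origin. A queue uses as many of the offered transmissions as its backlog allows. Packets that enter $Q$ or $X$ in slot $t$ are available from slot $t+1$. Hence, except at the target,
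\begin{equation}\label{eq:Q}
Q_k^c(t+1)\le\Big[Q_k^c(t)-\sum_m U^c_{km}(t)\Big]^+ +\sum_m U^c_{mk}(t)+a^c(t)\ind\{k=o(c)\}.
\end{equation}
The initial state is any fixed finite state in which every raw packet has its partner, for instance the empty state.

\subsection{Problem Formulation}

A nonnegative process $x(t)$ is \emph{strongly stable} if $\sum_{t=1}^T\EE\,x(t)=O(T)$. A policy is \emph{stable} if all its queues are strongly stable. Our task is to decide when $\pi_3$ is stable.

\section{Multiple Possible Computation Nodes}\label{sec:main}

\subsection{Query Rate Upper Bound $\lambda^*$}

Let $\lambda^*$ be the maximum of $\sum_n\lambda_n$ over rates $0\le\lambda_n\le C_n$ with the following property. Each class $c=(i,n)$ has a nonnegative flow $f^c$ of value $\lambda_n$ from its origin to its target, and
\begin{equation}\label{eq:flow}
\sum_c\,(f^c_{mk}+f^c_{km})\le R_{mk}\qquad\text{for all }\{m,k\}\in\mathcal E.
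\end{equation}
This is the upper bound of \cite[Theorem~4]{DPK}, with both directions of a link sharing its capacity as they do in the model. We use only its definition.

\subsection{Achieving the Query Rate $\lambda^*/(1+\epsilon_B)$}

Fix $\epsilon_B\in(0,1)$. The policy $\pi_3$ of \cite{DPK} keeps an integer counter $H_n\ge0$ for each computation node and acts as follows.
\begin{itemize}
\item \textbf{Load balancing:} Choose a node $n^*(t)$ that minimizes
\[
w_n(t)=Q_{s_1}^{(1,n)}(t)+Q_{s_2}^{(2,n)}(t)+(1+\epsilon_B)Q_n^{(0,n)}(t)+H_n(t).
\]
Assign $\tilde A^{(n)}(t)=A(t)\ind\{n=n^*(t)\}$ queries to $n$, so that $a^{(1,n)}=a^{(2,n)}=\tilde A^{(n)}$, and set
\[
H_n(t+1)=[H_n(t)+\tilde A^{(n)}(t)-C_n]^+ .
\]
\item \textbf{Routing and scheduling:} On each link $\{m,k\}$, take a class that maximizes $|Q^c_m(t)-Q^c_k(t)|$. If this maximum is positive, offer that class $R_{mk}$ transmissions towards its shorter queue.
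\item \textbf{Computation:} Node $n$ combines $Z_n(t)$ pairs, where $Z_n(t)$ is the smaller of $C_n$ and the number of matching pairs that it holds.
\item \textbf{Dummy packets:} Node $n$ releases exactly $a^{(0,n)}(t)=(1+B^{(n)}(t))\tilde A^{(n)}(t)$ packets, where the $B^{(n)}(t)$ are independent Bernoulli variables of mean $\epsilon_B$. It takes them from its output queue and makes up any shortfall with dummy packets, so
\[
Y_n(t+1)=[Y_n(t)+Z_n(t)-a^{(0,n)}(t)]^+ .
\]
\end{itemize}

Let $\bS(t)$ be the vector of all $Q_k^c(t)$ and $H_n(t)$. Write $|\bS|$ for the sum of its entries and $\|\bS\|$ for its Euclidean norm. Ties, and the division of a short queue between several links, are settled by any stationary rule: a fixed rule, possibly randomized, that looks only at $\bS(t)$. The choice of which tagged packets to send or combine is arbitrary, but may not depend on the future.

Let $\cF_t$ be the history before slot $t$. The random inputs of slot $t$, namely $A(t)$, the $B^{(n)}(t)$ and any coin tosses, are independent of each other and of $\cF_t$. Because of the dummy packets, $\bS(t+1)$ is a function of $\bS(t)$ and these inputs. Thus $\bS$ is a Markov chain. A query adds two raw packets, at most two released packets and one unit to a counter, so
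\begin{equation}\label{eq:jump}
|\bS(t+1)|\le|\bS(t)|+5A(t).
\end{equation}

We say that node $n$ has \emph{spare capacity} in slot $t$ if $H_n(t)+\tilde A^{(n)}(t)<C_n$. It \emph{saturates} at the first time $\sigma_n$ at which $\bS$ is in a state from which, almost surely, $n$ never has spare capacity. The capacity that its processor wastes from then on is
\[
\Omega_n=\sum_{t\ge\sigma_n}\big(C_n-Z_n(t)\big).
\]
If the node never saturates, then $\sigma_n=\infty$ and $\Omega_n=0$.

\begin{theorem}\label{th:main}
In the model above, let $\lambda<\lambda^*/(1+\epsilon_B)$. If almost surely no computation node saturates, then $\pi_3$ is stable. More precisely, $\pi_3$ is stable if and only if $\EE\,\Omega_n<\infty$ for every $n\in\mathcal N_C$.
\end{theorem}

Section~\ref{ssec:discussion} shows that saturation is impossible if, for instance, $\PP\{A(t)=0\}>0$. We assume $\lambda<\lambda^*/(1+\epsilon_B)$ from now on. The first lemma is the usual BP estimate.

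\begin{lemma}\label{le:drift}
There are constants $b,\delta>0$ such that, in every state,
\[
\EE\big[\|\bS(t+1)\|^2-\|\bS(t)\|^2\,\big|\,\cF_t\big]\le b-2\delta|\bS(t)|.
\]
Consequently $|\bS(t)|$ is strongly stable.
\end{lemma}

The other two lemmas concern \emph{marks}. By this we mean indicators $I(t)\in\{0,1\}$ given by a fixed function of $\bS(t)$ and the inputs of slot $t$. Let $M(r,t)=\sum_{j=r}^{t-1}I(j)$. Call a state \emph{dead} if from it, almost surely, no mark ever occurs. Call it \emph{live} if no dead state can be reached from it in zero or more steps. The chain never leaves either of these two sets. Let $\sigma\le\infty$ be the first time at which $\bS$ is dead.

\begin{lemma}\label{le:wait}
For given marks there is a constant $\kappa$ such that, from any live state $\bS(0)$ and for any integer $\ell\ge0$, the time $\tau=\min\{t:M(0,t)\ge\ell\}$ satisfies $\EE\tau\le\kappa(|\bS(0)|+\ell)$.
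\end{lemma}

\begin{lemma}\label{le:leak}
Let $x(t)$ and $y(t)\ge0$ be $\cF_t$-measurable integers with fixed initial values, such that
\begin{equation}\label{eq:leak}
x(t+1)\le\max\{x(t)-I(t),\,y(t+1)\},\qquad y(t+1)\le y(t)+5A(t).
\end{equation}
If $y(t)$ is strongly stable, then so is $[x(t\wedge\sigma)]^+$.
\end{lemma}

Lemma~\ref{le:leak} is a form of Little's law. Think of the units added to $x$ as customers who are served at the marks. Only $O(A(t)+1)$ customers arrive in slot $t$, and each waits for at most $y(t+1)$ marks. By Lemma~\ref{le:wait} the mean wait is linear in $|\bS|+y$, whose time average is finite. The Appendix proves the three lemmas.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{le:drift} covers all the queues $Q_k^c$ and $H_n$. Fix a computation node and drop its index $n$. Let $W(t)$ be the number of queries assigned to it and not yet computed at the start of slot $t$. Then
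\[
X^{(i)}(t)\le W(t)\le X^{(i)}(t)+|\bS(t)|,\qquad W(t+1)=W(t)-Z(t)+\tilde A(t).
\]

\emph{Computation queues.} Let $I(t)$ mark the slots with spare capacity, so that $\sigma$ is the saturation time. The gap $D=W-H$ satisfies
\begin{equation}\label{eq:D}
D(t+1)\le D(t)+C-Z(t)-I(t),\quad\text{with equality if }I(t)=0 .
\end{equation}
If $Z(t)=C$, this gives $D(t+1)\le D(t)-I(t)$. If $Z(t)<C$, then each of the $W(t)-Z(t)$ queries left over had a packet in transit at the start of slot $t$. At most $\bar R$ packets move in a slot, so $W(t)-Z(t)\le|\bS(t+1)|+\bar R$. In both cases \eqref{eq:D} yields
\[
D(t+1)\le\max\{D(t)-I(t),\ |\bS(t+1)|+\bar R+C\}.
\]
By \eqref{eq:jump} and Lemmas~\ref{le:drift} and~\ref{le:leak}, $[D(t\wedge\sigma)]^+$ is strongly stable. There are no marks from time $\sigma$ on, so \eqref{eq:D} also gives
\begin{equation}\label{eq:W}
W(t)=H(t)+D(t\wedge\sigma)+\sum_{\sigma\le j<t}\big(C-Z(j)\big).
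\end{equation}
If $\EE\,\Omega<\infty$, and in particular if the node never saturates, it follows that $W$ is strongly stable. Hence so are $X^{(1)}$ and $X^{(2)}$.

\emph{Output queue.} Adding the recursions for $W$ and $Y$, we find that $V=W+Y$ satisfies
\[
V(t+1)=\max\{V(t)-B(t)\tilde A(t),\ W(t+1)\}.
\]
Apply Lemma~\ref{le:leak} with $x=V$, $y=W$ and the marks $\ind\{B(t)\tilde A(t)>0\}$. It shows that $V(t\wedge\sigma')$ is strongly stable, where $\sigma'$ is the first dead time for these marks. Since $B(t)$ is independent of $\tilde A(t)$ and $\epsilon_B>0$, almost surely the node receives no query from time $\sigma'$ on. So $V(t)=V(t\wedge\sigma')$, and $Y\le V$ is strongly stable. This proves that $\pi_3$ is stable.

\emph{Converse.} If $\pi_3$ is stable, then $W\le X^{(1)}+|\bS|$ is strongly stable. In each slot either $I(t)=1$, and then $H(t+1)=0$, or $D$ does not decrease. Hence $D\ge-H(0)$ at all times. The sum in \eqref{eq:W} is therefore at most $W(t)+H(0)$. It increases to $\Omega$, so $\EE\,\Omega<\infty$ by monotone convergence.
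\end{IEEEproof}

\subsection{Discussion on $\pi_3$}\label{ssec:discussion}

Each of the following conditions ensures that node $n$ almost surely never saturates.
\begin{itemize}
\item[(a)] $\PP\{A(t)<C_n\}>0$. Indeed, from any state a run of $H_n(t)+1$ slots with fewer than $C_n$ arrivals each has positive probability, and it contains a slot with spare capacity.
\item[(b)] From every reachable state, $\liminf_{T}\frac1T\sum_{t<T}\EE\,\tilde A^{(n)}(t)<C_n$. Indeed, starting from a saturated state we have $\sum_{t<T}\tilde A^{(n)}(t)\ge C_nT-H_n(0)$.
\end{itemize}
Condition (a) covers Poisson and Bernoulli arrivals. It is automatic when there is one computation node, since then $\lambda<\lambda^*\le C_n$. So Theorem~\ref{th:main} contains the single-node result \cite[Theorem~3]{DPK}. Condition (b) is what the proof of \cite[Lemma~6]{DPK} asserts when it sets $\delta_n=C_n-\bar\lambda_n>0$, with $\bar\lambda_n$ the long-run load of node $n$. Stability of $H_n$ gives only $\bar\lambda_n\le C_n$.

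Our standing assumptions make explicit what the argument of \cite{DPK} uses. That argument treats $\bS$ as a Markov chain, needs positive slack at every queue, and needs a finite drift constant. Finite variance is in fact necessary under any policy. After $j$ slots, at least $[A(t)-j\sum_nC_n]^+$ queries of the batch of slot $t$ are still uncomputed, and the sum of these means over $j$ diverges if $\EE A(t)^2=\infty$.

\section{A Network That Saturates}\label{sec:example}

The condition in Theorem~\ref{th:main} cannot be removed. Take two nodes, $s_1=1$ and $s_2=d=2$, joined by a link of capacity $4$. Both are computation nodes, with $C_1=2$ and $C_2=1$. A query computed at node $1$ uses the link twice, and one computed at node $2$ uses it once. Thus \eqref{eq:flow} reads $2\lambda_1+\lambda_2\le4$, and $\lambda^*=5/2$. Let $A(t)-2$ be Poisson with mean $1/4$, and let $0<\epsilon_B<1/9$. Then $\lambda=9/4<\lambda^*/(1+\epsilon_B)$.

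\begin{proposition}\label{pr:example}
In this network, started empty and run by $\pi_3$ with any stationary tie-breaking rule, $X_2^{(2)}(t)\to\infty$ almost surely.
\end{proposition}

The mechanism is that of the motivating example. The policy selects node $2$ whenever its counter is zero, so that node never has spare capacity after slot $0$. From time to time a large batch assigned to node $1$ blocks the link, and node $2$ loses slots that it cannot recover. The proof is in the Appendix.

\section{Conclusions}\label{sec:conclusion}

The queues that $\pi_3$ does not observe are controlled by two instances of the recursion \eqref{eq:leak}. Under the assumptions of Section~\ref{sec:model} and stationary tie-breaking, this gives a short proof of stability below $\lambda^*/(1+\epsilon_B)$ when no node saturates, and an exact criterion otherwise. The proof relies on the autonomy of $\bS$. It does not address the conjecture of \cite{DPK} that the dummy packets can be dispensed with.

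\appendix

\subsection{Proof of Lemma~\ref{le:drift}}

Omit the argument $t$ and put
\[
\Gamma=\sum_nC_nH_n+\sum_{\{m,k\}\in\mathcal E}R_{mk}\max_c|Q_m^c-Q_k^c| .
\]
For $q,u,v\ge0$ we have $([q-u]^++v)^2\le q^2+u^2+v^2+2q(v-u)$. Apply this to \eqref{eq:Q} and to $H_n(t+1)\le[H_n-C_n]^++\tilde A^{(n)}$, and sum. The terms $u^2+v^2$ have total mean at most a constant $b>0$, because $\EE A^2<\infty$. The new packets and counter increments contribute $2\lambda\min_nw_n$ in mean. The offered transmissions and the capacities $C_n$ contribute $-2\Gamma$. Hence the drift is at most $b+2\lambda\min_nw_n-2\Gamma$.

Take rates and flows that attain $\lambda^*$. For $c=(i,n)$, flow conservation gives
\[
\lambda_nQ^c_{o(c)}=\sum_{(m,k)}f^c_{mk}(Q^c_m-Q^c_k),
\]
since $Q^c$ vanishes at the target. Sum over $c$, and use \eqref{eq:flow} and $\lambda_n\le C_n$, to obtain
\[
\lambda^*\min_nw_n\le\sum_n\lambda_nw_n\le(1+\epsilon_B)\Gamma .
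\]
So the drift is at most $b-2(1-\rho)\Gamma$, where $\rho=(1+\epsilon_B)\lambda/\lambda^*<1$.

Every entry of $\bS$ is at most $\Gamma$. This is clear for $H_n$. For $Q_k^c$, add the differences along a simple path from $k$ to the target. The inequality of the lemma follows with $\delta=(1-\rho)/\dim\bS$. Summing it over $t<T$ gives $2\delta\sum_{t<T}\EE|\bS(t)|\le bT+\|\bS(0)\|^2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:wait}}

Let $K$ be the finite set of states with $\|\bS\|<b/\delta$. By Jensen's inequality and Lemma~\ref{le:drift},
\[
\EE\big[\|\bS(t+1)\|\,\big|\,\cF_t\big]\le\sqrt{\|\bS(t)\|^2+b-2\delta\|\bS(t)\|}\le\|\bS(t)\|-\frac\delta2+\beta\ind\{\bS(t)\in K\},
\]
where $\beta=\sqrt b+\delta/2$. Summing over $t<\tau\wedge T$ and letting $T\to\infty$ gives
\[
\frac\delta2\,\EE\tau\le|\bS(0)|+\beta\,\EE\sum_{t<\tau}\ind\{\bS(t)\in K\}.
\]
All states visited are live. As $K$ is finite, there are $L$ and $p>0$ such that, from every live state in $K$, a mark occurs within $L$ slots with probability at least $p$. Since $\{t<\tau\}\in\cF_t$,
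\[
p\,\EE\sum_{t<\tau}\ind\{\bS(t)\in K\}\le\EE\sum_{t<\tau}\ind\{M(t,t+L)\ge1\}\le L\ell .
\]
The last step holds because, for $t<\tau$, the next mark is one of the first $\ell$, and each mark lies in at most $L$ of the windows $[t,t+L)$. The two bounds together prove the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:leak}}

Adding a constant to $y$, we may assume that $x(0)\le y(0)$. Iterating \eqref{eq:leak} gives
\[
x(t)\le\max_{0\le r\le t}\{y(r)-M(r,t)\}.
\]
Fix $t$. When $r-1$ is replaced by $r$, the quantity $[y(r)-M(r,t)]^+$ grows by at most $\alpha(r)=5A(r-1)+1$, and it does not grow unless $M(r,t)<y(r)$. Therefore
\begin{equation}\label{eq:count}
[x(t)]^+\le y(0)+\sum_{r=1}^t\alpha(r)\,\ind\{M(r,t)<y(r)\}.
\end{equation}

Let $\theta$ be the first time at which $\bS$ is live or dead. By the definition of ``live'', such a state can be reached from every state. So Lemma~\ref{le:wait}, applied with $\ell=1$ to the marks $\ind\{\bS(t)\text{ is live or dead}\}$, gives $\EE\theta<\infty$. By Wald's identity $G=\sum_{r=1}^\theta\alpha(r)$ has finite mean. If $\bS(\theta)$ is dead, then $\sigma=\theta$. Otherwise $\sigma=\infty$ and all later states are live. In both cases \eqref{eq:count} gives
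\[
[x(t\wedge\sigma)]^+\le y(0)+G+\sum_{r=1}^t\alpha(r)\,\ind\{\bS(r)\text{ is live},\ M(r,t)<y(r)\}.
\]

Sum over $t\le T$ and exchange the two sums. The number of $t\ge r$ with $M(r,t)<y(r)$ is the time needed to collect $y(r)$ marks from slot $r$ on. Conditioning on $\cF_r$ and using Lemma~\ref{le:wait}, we get
\[
\sum_{t=1}^T\EE[x(t\wedge\sigma)]^+\le T\big(y(0)+\EE G\big)+\kappa\sum_{r=1}^T\EE\big[\alpha(r)\big(|\bS(r)|+y(r)\big)\big].
\]
By \eqref{eq:jump} and \eqref{eq:leak}, $|\bS(r)|+y(r)\le|\bS(r-1)|+y(r-1)+2\alpha(r)$. Also, $\alpha(r)$ is independent of $\cF_{r-1}$. So the $r$th expectation is at most
\[
(5\lambda+1)\,\EE\big[|\bS(r-1)|+y(r-1)\big]+2\,\EE\,\alpha(1)^2 .
\]
Since $|\bS|$ and $y$ are strongly stable, the total is $O(T)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:example}}

The only queues in transit that are ever nonempty are $q_1=Q_1^{(1,2)}$, $q_2=Q_2^{(2,1)}$ and $q_0=Q_1^{(0,1)}$. In each slot the link serves up to four packets from a longest one of them. The weights are
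\[
w_1=q_2+(1+\epsilon_B)q_0+H_1,\qquad w_2=q_1+H_2 .
\]

\emph{Node 2 has no spare capacity after slot 0.} Put $\Delta=q_1-H_2-q_2-q_0$. We claim that $\Delta\le5$ always, and that $\Delta\le0$ after any slot with $n^*=1$. Suppose that $\Delta\le5$ at the start of a slot. If the link serves $q_2$ or $q_0$, then $q_1\le q_2+q_0$, so $\Delta\le4-H_2$ just after the transmission. Otherwise $\Delta\le1$ just after it. If $n^*=2$, the rest of the slot adds $A$ to $q_1$ and $A-1$ to $H_2$, which raises $\Delta$ by one. If $n^*=1$, it adds at least four to $q_2+q_0$ and lowers $H_2$ by $\min\{H_2,1\}$. The claim follows by induction.

Now let $t\ge1$ and $H_2(t)=0$. Since $A\ge2$, we must have $n^*(t-1)=1$. Hence $\Delta(t)\le0$ and $q_0(t)>0$, so $w_2=q_1\le q_2+q_0<w_1$ and $n^*(t)=2$. Thus $H_2(t)+\tilde A^{(2)}(t)\ge1$ for all $t\ge1$. By \eqref{eq:D}, the gap $D_2=W_2-H_2$ is nondecreasing for $t\ge1$.

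\emph{The gap is unbounded.} Start from any reachable state. As long as $n^*=2$, the counter $H_2$ grows and $w_1$ does not, so eventually $n^*=1$. For any $h$ and $g\ge2$, with positive probability that slot brings $g$ queries and the next $h$ slots bring two each. If $g$ is large enough in terms of $h$ and the state, then $q_2>q_1+H_2$ throughout these $h$ slots. So $q_1$ is not served, $n^*=2$, and $q_1-H_2$ rises by $h$.

It follows that, for every $j\ge1$, the empty state is live for the marks $\ind\{q_1-H_2\ge j\}$. By Lemma~\ref{le:wait}, $q_1-H_2$ almost surely reaches every level. Since $D_2\ge q_1-H_2$ and $D_2$ is nondecreasing, $D_2(t)\to\infty$. Finally, node $2$ is the source $s_2$, so $X_2^{(2)}=W_2\ge D_2$. \hfill$\blacksquare$

\end{document}
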